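# A Vigilance Hierarchy for Function Approximation With Fuzzy ART and Boosted ART

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy ART and Fuzzy ARTMAP are universal approximators although all of their nodes share one vigilance value. We measure what this sharing costs. We consider winner-take-all networks of committed box templates with freely chosen parameters, and count the distinct vigilance values they use. For every $K\ge2$ and every fixed dimension $m\ge4K(K-1)$, we construct a piecewise linear function for which $L^1$ error $\epsilon$ takes $\Theta(1/\epsilon)$ nodes with $K$ values, but $\epsilon^{-\Omega(m/K^2)}$ nodes with $K-1$ values, as $\epsilon\to0$. For this function, one additional value removes the curse of dimensionality from the rate. For fixed $K$, the gap is as large as possible up to the constant in the exponent. We also construct a $\pm1$-valued function for which, as $m\to\infty$ with $k\le K$ fixed, $k$ values and $2km$ nodes give error $1-k/K+o(1)$, and no subexponential number of nodes does better.

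**Keywords:** Adaptive Resonance Theory, Boosted ART, Curse of Dimensionality, Lower Bounds, Universal Function Approximation.

## I. Introduction

Verzi, Heileman, Georgiopoulos and Anagnostopoulos [1] established universal approximation for Fuzzy ART [2] with an output layer, and for Fuzzy ARTMAP [3]. Their networks tile the input space with equal cubes. They observed that the single vigilance parameter ties this construction to one scale, and that the number of cubes grows exponentially with the dimension $m$. They suggested that Boosted ART [4], [5], in which each node carries its own vigilance, might relieve this curse of dimensionality. Individual vigilance values also appear in $\mu$ARTMAP [6], and other ways of varying the vigilance are surveyed in [7].

The closest earlier result is due to Verzi [4]. As summarized in [1], which is our source for it, Boosted ART can represent a data space with exponentially fewer nodes, as a function of $m$. We ask for more. A saving should hold against every network of the weaker kind, even one that only approximates the target. Such a network need not use a tiling, since competing templates form regions that are not boxes [8], and anisotropic cells are known to improve piecewise constant approximation [9]. We also ask whether the rate of convergence can change, and whether a third or fourth vigilance value adds anything to the second.

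Let $E_k(f,N)$ be the best $L^1$ error for $f$ with $N$ committed box templates and $k$ vigilance values. For $K\ge2$ and $m\ge4K(K-1)$, Theorem 1 gives a function $f$ with $K$ linear pieces such that
$$E_K(f,N)=\Theta(1/N),\qquad E_{K-1}(f,N)\ge cN^{-O(K^2/m)},$$
with multiplicative constants depending on $m$ and $K$. Thus the saving is a power $\Omega(m/K^2)$ of the number of nodes. For large $m$, no factor depending only on the dimension bounds it. Theorem 2 treats constant error in high dimension. For its target, each of the first $K$ vigilance values lowers the error by $1/K$, and replacing one of them takes exponentially many nodes. We know of no earlier separation of rates, or of $K$ values from $K-1$, for these networks. As in [1], the results concern what a network can represent, and not what training finds.

Our constructions use the familiar fact that competing tangents to a parabola quantize a linear form. Nearest neighbor representations of symmetric Boolean functions rest on the same idea [10]. Lemma 5 is modeled on Kane's bound for the sensitivity of a union of unate functions [11].

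Section II describes the networks. Section III first limits the possible gain from extra vigilance values, and then proves the two separations.

## II. Fuzzy ART and Boosted ART

### A. The Networks

**Templates.** Inputs lie in $[0,1]^m$, with Lebesgue measure $\mu$, and $|\cdot|$ is the $\ell_1$ norm of a vector. Node $j$, $1\le j\le N$, has a box $R_j=\prod_i[p_{ji},q_{ji}]\subseteq[0,1]^m$ and the weight vector $w_j=(p_j,q_j^c)$. Every template committed by fast learning has this form. For the complement coded input $I=(x,x^c)$, the match is
$$M_j(x)=|I\wedge w_j|=m-S_j(x),\qquad S_j(x)=\sum_{i=1}^m\big(\max(x_i,q_{ji})-\min(x_i,p_{ji})\big).$$
We call $S_j$ the *spread* of the box. Its $i$th summand takes values in $[0,1]$. It has slope $-1$ to the left of $p_{ji}$, slope $0$ between the two *endpoints* $p_{ji}$ and $q_{ji}$, and slope $+1$ to the right of $q_{ji}$.

**Competition.** Node $j$ has a vigilance $\rho_j\in[0,1]$, and is *eligible* at $x$ if $M_j(x)\ge\rho_jm$. Its choice value is
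$$T_j(x)=\frac{M_j(x)}{\alpha+|w_j|},\qquad\alpha>0.$$
The winner $J(x)$ is the eligible node with the largest choice value, and ties go to the lowest index.

As in the approximating network of [1, Eq. (14)], only committed nodes compete. For inputs that they all reject, we add a node $0$ that has no endpoints, is always eligible, and has $S_0\equiv0$ and $T_0\equiv-1$. Our lower bounds use only that $T_0$ is constant, so they also hold when the uncommitted node competes.

**Output.** The network computes $g(x)=y_{J(x)}$ for real numbers $y_0,\dots,y_N$. These are the perceptron weights of the modified Fuzzy ART network of [1], or the labels supplied by the MAP field of Fuzzy ARTMAP.

Define $E_k(f,N)$ as the infimum of $\|f-g\|_1$ over networks with at most $N$ nodes and at most $k$ distinct values among the $\rho_j$. The boxes, outputs, vigilance values, node order and $\alpha$ are all free. Fuzzy ART and Fuzzy ARTMAP have $k=1$, while Boosted ART places no limit on $k$.

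### B. Comparing Winners

Put $\Phi(x)=(\alpha+m)T_{J(x)}(x)$. Since $0\le M_j\le|w_j|\le m$,
$$M_j(x)\le\Phi(x)\le m\quad\text{for every } j\ge1\text{ eligible at }x.\tag{1}$$
Both lower bounds rest on the following observation.

**Lemma 1:** Let $j=J(x)$ and $j'=J(x')$, and suppose that $S_j(x')\le S_j(x)$.

(a) $\Phi(x')-\Phi(x)\ge S_j(x)-S_j(x')$.

(b) If also $S_{j'}(x)\le S_{j'}(x')$, then $j=j'$.

*Proof.* Node $j$ is eligible at $x'$, so $\Phi(x')\ge(\alpha+m)T_j(x')$. This gives (a), using $|w_j|\le m$ when $j\ge1$. In (b), both nodes are eligible at both points, and
$$T_j(x)\le T_j(x')\le T_{j'}(x')\le T_{j'}(x)\le T_j(x).$$
They therefore tie at both points, and the tie rule gives $j\le j'\le j$. ◊

## III. Main Results

We first show that a grid with one vigilance value can imitate any network, at the price of an exponent proportional to $m$. We then construct a target for which that price must be paid. Finally we construct a target for which the gap appears at constant error. In both lower bounds we find nodes that would beat one another in the choice competition, and deduce that their vigilance values are strictly ordered.

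### A. What One Vigilance Value Can Do

**Lemma 2:** If a bounded measurable $f$ has total variation at most $V$ on every axis-parallel line, then $E_1(f,L^m)\le mV/L$ for every integer $L\ge1$.

*Proof.* Following [1], take the $L^m$ grid cubes of side $1/L$ and $\rho=1-1/L$. Each node is eligible exactly on its cube. Let its output be the mean of $f$ there. The error is at most $\mathbb E|f(x)-f(x')|$, where $x$ is uniform and $x'$ is uniform in the cube of $x$. Pass from $x$ to $x'$ one coordinate at a time. Each step contributes at most $V/L$. ◊

**Proposition 1:** For every bounded measurable $f$ and all $k,N,L\ge1$,
$$E_1(f,L^m)\le E_k(f,N)+20mN^2\|f\|_\infty/L.$$
In particular, if $E_N(f,N)=O(1/N)$, then $E_1(f,N)=O(N^{-1/(3m)})$.

*Proof.* Clip the outputs of an $N$-node network $g$ at $\pm\|f\|_\infty$, and restrict it to an axis-parallel line. Each node is eligible on an interval, since $S_j$ is convex. Each difference $T_j-T_{j'}$ has at most five linear pieces, so its sign is locally constant outside nine points. Hence $J$ is locally constant outside $2N+9\binom N2\le5N^2$ points, and $g$ has variation at most $20N^2\|f\|_\infty$. Apply Lemma 2 to $g$. For the last claim, take $L=N^3$. ◊

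Boxes of different sizes are not, by themselves, a reason to use several vigilance values. Suppose that $\rho_j=|w_j|/m$ for all $j$, so that the box containing $x$ with the largest $|w_j|$ wins. Delete any box equal to the whole cube. Add the box $[0,1-\theta]\times[0,1]^{m-1}$, and give it the old output outside the remaining boxes. Set every vigilance to $0$. As $\alpha\to0$, we have $T_j(x)\to1$ exactly for the boxes containing $x$, and these remain ordered by $|w_j|$. This is the conservative limit of [2]. So $N+1$ nodes with one vigilance value reproduce such a network to any $L^1$ accuracy. A separation must use nodes that act outside their boxes.

### B. One More Value Can Remove the Curse of Dimensionality

Fix $K\ge2$ and $m\ge4K(K-1)$, and put
$$n=\left\lfloor\frac m{K(K-1)}\right\rfloor,\qquad\nu=\left\lfloor\frac{n-1}3\right\rfloor\ge1,\qquad\kappa=\frac1{8K}.$$
In this subsection, $c$ and $C$ denote positive constants depending only on $m$ and $K$.

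**The Target.** Choose disjoint blocks of coordinates $B_1,\dots,B_K$ of sizes $n_t=(t-1)n$, so that $B_1$ is empty. The remaining coordinates form a block $B_0$ of size $n_0\ge(K-1)n$. For $1\le t\le K$, let
$$D_t(x)=\sum_{i\in B_t}(1-x_i)+\sum_{i\notin B_t}x_i.$$
This is the distance from $x$ to the corner of the cube given by the indicator vector of $B_t$. Put $r_t=n_t+4t\kappa$ for $t<K$, and $r_K=m$. Let $G_t$ be the set of $x$ for which $t$ is the first index with $D_t(x)\le r_t$. These sets are convex polyhedra that partition the cube. The target is
$$f(x)=D_t(x)\quad\text{for }x\in G_t.\tag{2}$$

**Lemma 3:** $E_K(f,KL)\le m/(2L)$ for every integer $L\ge1$.

*Proof.* Fix any $\alpha>0$. For each $t$ we place a cluster of $L$ nodes near the $t$th corner, all with vigilance $1-r_t/m$. To describe it, reflect the coordinates so that this corner is the origin. Let $\zeta$ run through the midpoints of the $L$ equal subintervals of $[0,m]$. For small $\theta>0$, put
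$$\lambda=1+2\theta\zeta,\qquad p=\theta(m^2-\zeta^2)/\lambda,\qquad s=(\alpha+m)(1-1/\lambda).$$
The node for $\zeta$ has the box $[p,p+s]\times\{0\}^{m-1}$ and the output $m-\zeta$. Write $Z=m-D_t(x)$. When $x_1\ge p+s$, its match is $Z+p$, and its choice value $T$ satisfies
$$(\alpha+m)T=\lambda(Z+p)=Z+\theta\big(m^2+Z^2-(Z-\zeta)^2\big).\tag{3}$$

Fix $x\in G_t$ in the open cube and off the hyperplanes $D_{t'}=r_{t'}$. For small $\theta$, all of cluster $t$ is eligible at $x$, and no node of an earlier cluster is. If $t'>t$, then $D_t(x)<n_t+\frac12$, and the triangle inequality gives
$$D_{t'}(x)\ge n_t+n_{t'}-D_t(x)>n_{t'}-\tfrac12>D_t(x).$$
So for small $\theta$ the winner lies in cluster $t$. By (3), its $\zeta$ is nearest to $Z$, and the error at $x$ is at most $m/(2L)$. The errors are uniformly bounded, so letting $\theta\to0$ proves the claim. ◊

**Regular Points.** Now let $g$ be any network with $N$ nodes, and let $\epsilon=\|f-g\|_1$. Let $1/h$ be a positive integer. Call coordinate $i$ *close* at $x$ if $x_i$ is within $h$ of an endpoint of $J(x)$ in that coordinate. Otherwise the $i$th summand of $S_{J(x)}$ has a constant slope $\sigma_i(x)$ on $[x_i-h,x_i+h]$.

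A point $x\in G_t$ is *regular* if at most $\nu$ coordinates are close, and there is a sign $\omega(x)\in\{-1,1\}$ with $\sigma_i(x)=\omega(x)\,\partial_iD_t$ for all the other coordinates. At a regular point, $J(x)\ne0$.

**Lemma 4:** The points that are not regular have measure at most $C\big(Nh^{\nu+1}+\sqrt{\epsilon/h}\big)$.

*Proof.* The points with more than $\nu$ close coordinates have measure at most $N\binom m{\nu+1}(4h)^{\nu+1}$. Sort the other irregular points by their region $G_t$, their set $U$ of coordinates that are not close, and their slopes $\sigma\in\{-1,0,1\}^U$. There are at most $K4^m$ classes. Let $X$ be one of them, and let $a=\nabla D_t\in\{-1,1\}^m$.

There is a vector $d\in\{-1,0,1\}^m$, supported on one or two coordinates of $U$, with $\sigma\cdot d=0$ and $|a\cdot d|\ge1$. If some $\sigma_i=0$, take the $i$th unit vector. Otherwise, irregularity gives $i,i'\in U$ with $\sigma_i=a_i$ and $\sigma_{i'}=-a_{i'}$, and we take $d_i=a_i$ and $d_{i'}=a_{i'}$.

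Suppose that $x$ and $x+sd$ lie in $X$, with $|s|\le h$. Each of their winners has the same spread at both points. By Lemma 1(b), the winners coincide.

A line in direction $d$ meets the cube in a parameter interval of length at most $1$. Cover this interval by $1/h$ pieces of length $h$. On the part of $X$ in one piece, $g$ is constant, while $f$ is affine with slope at least $1$ in absolute value. If that part has length $b$, the integral of $|f-g|$ over it is at least $b^2/4$. By Cauchy–Schwarz, a line meeting $X$ in total length $b$ contributes at least $hb^2/4$.

Index the lines by their intersection with a hyperplane $x_i=0$, where $d_i\ne0$. This change of variables has Jacobian $1$, and the lines meeting the cube form a set of measure at most $2$. A second use of Cauchy–Schwarz gives $\epsilon\ge h\,\mu(X)^2/8$. Summing over the classes completes the proof. ◊

**Theorem 1:** Let $K\ge2$ and $m\ge4K(K-1)$. For the function (2) and all $N\ge K$,
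$$\frac cN\le E_K(f,N)\le\frac CN,\qquad cN^{-3/\nu}\le E_{K-1}(f,N)\le E_1(f,N)\le CN^{-1/m}.$$

*Proof.* The first upper bound is Lemma 3. On an axis-parallel line, $f$ is bounded and has at most $K$ affine pieces, so Lemma 2 gives the second. A network takes at most $N+1$ values, and $f(x)=|x|$ on the simplex $G_1$. For small $c$, on at least half of $G_1$ the value of $f$ is at distance at least $c/N$ from all of them. This gives the first lower bound.

It remains to show that a network with error $\epsilon<cN^{-3/\nu}$ has at least $K$ vigilance values.

*Step 1: a configuration of regular points.* For $b\ne1$, let $v_b$ be the indicator vector of $B_b$ divided by $n_b$. Choose $\xi$ uniformly in $(0,\kappa/m)^m$, and put
$$z_t=\xi+(4t-3)\kappa\,v_0,\qquad1\le t\le K.$$
For $1\le s\le K$,
$$(4t-3)\kappa<D_s(z_t)-n_s=|z_t|<(4t-2)\kappa<\tfrac12.\tag{4}$$
Hence $z_t\in G_t$. Consider the following segments, all of which lie in the cube:

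- for $t<K$, the four sides of the rectangle $z_t+[0,2\kappa]v_0+[0,2\kappa]v_{t+1}$;
- for $t\ge2$ and $b\in\{0,t\}$, the *long* segment $z_t+[0,n_b-\frac12]v_b$.

The directions $v_0$ and $v_{t+1}$ both increase $D_1,\dots,D_t$ at unit rate, and they have opposite effects on $D_{t+1}$. By (4), the two vertices of the rectangle adjacent to $z_t$ lie in $G_t$, and the opposite vertex lies in $G_{t+1}$.

Each segment raises all coordinates of one block by a fixed rational amount. Let $1/h$ be a multiple of a common denominator of these amounts. Mark the points of each segment, including its ends, at steps of $h$ per coordinate. There are at most $C/h$ marked points, and each is uniform on a cube of volume $(\kappa/m)^m$. By Lemma 4, the probability that some marked point is irregular is at most
$$C\big(Nh^\nu+\sqrt{\epsilon/h^3}\big).$$
Take the largest admissible $h$ for which the first term contributes at most $1/2$. Then $h\ge cN^{-1/\nu}$. If $\epsilon$ is below a small enough multiple of $N^{-3/\nu}$, the probability is less than $1$. Fix a $\xi$ for which all marked points are regular.

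*Step 2: a descent cannot turn into an ascent.* Let $b\ne1$, so that $n_b\ge n>2\nu$. Call $B_b$ *downhill* at a regular point $x\in G_s$ if $\omega(x)\,\partial_iD_s=-1$ for $i\in B_b$. Explicitly,
$$B_b\text{ is downhill}\iff(b=s\text{ and }\omega=1)\text{ or }(b\ne s\text{ and }\omega=-1).\tag{5}$$
If $B_b$ is downhill, raising it by $h$ lowers the spread of $J(x)$ by at least $h(n_b-2\nu)>0$. If it is not, lowering it by $h$ has this effect.

Let $x$ and $x'$ be consecutive marked points on a segment that raises $B_b$. Suppose that $B_b$ were downhill at $x$ but not at $x'$. By Lemma 1(b) the two points would have the same winner. Its spread would be both strictly smaller and strictly larger at $x'$ than at $x$, which is impossible.

So a block that is downhill at the start of a segment is downhill at all its marked points. By Lemma 1(a), $\Phi$ then gains at least $h(n_b-2\nu)$ at each step.

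*Step 3: $\omega(z_t)=1$ for $t<K$.* Otherwise both $B_0$ and $B_{t+1}$ are downhill at $z_t$. Follow either side of the rectangle from $z_t$. Its end lies in $G_t$, so Step 2 and (5) give $\omega=-1$ there, and both blocks are again downhill. Continue along the next side. The two routes show that both $B_0$ and $B_{t+1}$ are downhill at the opposite vertex. That vertex lies in $G_{t+1}$, contradicting (5).

*Step 4: the winner at $z_{t+1}$ has a small choice value.* By (5), one of $B_0$ and $B_{t+1}$ is downhill at $z_{t+1}$. Call it $B_b$, and note that $n_b\ge tn$. Along its long segment, $\Phi$ gains at least
$$\Big(1-\frac1{2n_b}\Big)(n_b-2\nu)\ge tn-2\nu-\tfrac12.$$
Since $\Phi\le m$ at the end of the segment,
$$\Phi(z_{t+1})\le m-tn+2\nu+\tfrac12.\tag{6}$$

*Step 5: the vigilance values are distinct.* Let $t<K$, $j=J(z_t)$ and $j'=J(z_{t+1})$. Suppose that $i\notin B_t$ is not close at $z_t$. Step 3 gives $\sigma_i(z_t)=1$, so $q_{ji}<(z_t)_i\le(z_{t+1})_i$. The $i$th summand of $S_j(z_{t+1})$ is therefore at most $(z_{t+1})_i$. There are at most $(t-1)n+\nu$ other summands, each at most $1$. By (4), (6) and $n\ge3\nu+1$,
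$$M_j(z_{t+1})>m-(t-1)n-\nu-\tfrac12\ge\Phi(z_{t+1}).$$
By (1), node $j$ is not eligible at $z_{t+1}$. Hence
$$\rho_jm>M_j(z_{t+1})>\Phi(z_{t+1})\ge M_{j'}(z_{t+1})\ge\rho_{j'}m.$$
The winners at $z_1,\dots,z_K$ thus have strictly decreasing vigilance. ◊

For $K=2$ we have $\nu=\lfloor(m-2)/6\rfloor$. Boosted ART with two vigilance values approximates this function of two linear pieces using $O(1/\epsilon)$ nodes. Fuzzy ART and Fuzzy ARTMAP need at least $c\,\epsilon^{-\nu/3}$ nodes, an exponent of about $m/18$. By Proposition 1, no bounded target with the first property can require an exponent above $3m$.

### C. The Worth of Each Value at Constant Error

The constant $c$ in Theorem 1 is very small when $m$ is large, and $G_1,\dots,G_{K-1}$ have little volume. Our second target is difficult throughout the cube. In this subsection $K\ge2$, $m\ge3$, and $C$ denotes absolute constants.

**The Target.** For $1\le t\le K$, put
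$$\eta=\frac1{200K},\quad\delta=\frac\eta8,\quad\gamma_t=\frac58+\frac{t-1}{4K},\quad a_t=\gamma_t-2\delta,\quad b_t=\gamma_t+2\delta.$$
Let $Q_t=[a_t,b_t]^{m-1}\times\{0\}$. Write $w^{(t)}$ for its weight vector and $H_t$ for its spread. The norms $|w^{(t)}|$ are all equal. Direct integration gives
$$\mathbb EH_t=(m-1)\big(\tfrac14+(\gamma_t-\tfrac12)^2+4\delta^2+2\delta\big)+\tfrac12,$$
and therefore
$$\mathbb EH_{t+1}-\mathbb EH_t\ge\frac{m-1}{16K}>6\eta m.\tag{7}$$
Let $Y$ be the set where $|H_t-\mathbb EH_t|\le\eta m$ for all $t$. Hoeffding's inequality gives
$$\mu(Y^c)\le2Ke^{-2\eta^2m}.\tag{8}$$

Given thresholds $\ell_1,\dots,\ell_{K-1}$ and $\ell_K=m$, let $\Gamma_t$ be the set where $t$ is the first index with $H_t\le\ell_t$. Each $H_t$ has a continuous distribution, because its last summand is $x_m$. We can therefore choose the thresholds in turn so that $\mu(\Gamma_t)=1/K$ for all $t$. The target is
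$$F=\chi_t\text{ on }\Gamma_t,\qquad\chi_t(x)=(-1)^{\#\{i<m\,:\,x_i\notin[a_t,b_t]\}}.\tag{9}$$

**Exchanges.** Fix $t$ and $a\in\{a_t,b_t\}$, and call $(a-\delta,a+2\delta)$ the *window* at $a$. The two windows of level $t$ are disjoint. For an ordered pair $e=(i,i')$ of distinct indices below $m$, consider the sets
$$\{x_i\in(a-\delta,a),\ x_{i'}\in(a+\delta,a+2\delta)\}\quad\text{and}\quad\{x_i,x_{i'}\in(a,a+\delta)\}.$$
Their union $Z_e$ has measure $2\delta^2$. Adding $\delta$ to $x_i$ and subtracting it from $x_{i'}$ maps the first set onto the second. Let $\tau_e$ be this map on the first set, its inverse on the second, and the identity elsewhere. Then $\tau_e$ is a measure-preserving involution. It preserves $x_i+x_{i'}$, and on $Z_e$ it reverses the sign of $\chi_t$.

We write $\operatorname{avg}_e$ for the mean over all pairs. A *pair average* is a function $\psi=\operatorname{avg}_e\psi_e$, where $|\psi_e|\le1$ and $\psi_e$ depends only on the two coordinates in $e$. Changing one of the first $m-1$ coordinates changes $\psi$ by at most $4/(m-1)$.

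The bounded differences inequality [12] states that a function $\psi$ of independent variables, whose differences are bounded by $c_i$, satisfies $\mathbb E\exp(s(\psi-\mathbb E\psi))\le\exp(s^2\sum c_i^2/8)$ for all real $s$. For pair averages $\psi_0,\dots,\psi_N$, Jensen's inequality then gives
$$\mathbb E\max_j|\psi_j-\mathbb E\psi_j|\le\inf_{s>0}\Big(\frac{\ln(2N+2)}s+\frac{2s}{m-1}\Big)=\sqrt{\frac{8\ln(2N+2)}{m-1}}=:\beta.\tag{10}$$

The next lemma shows that an exchange which preserves the winner's spread seldom changes the winner.

**Lemma 5:** For any network with $N$ nodes and any vigilance values, let
$$P_e=\{x:S_{J(x)}(\tau_ex)=S_{J(x)}(x),\ J(\tau_ex)\ne J(x)\}.$$
Let $P'_e$ be the set where $x$ and $\tau_ex$ lie in different regions $\Gamma_s$. Then
$$\operatorname{avg}_e\mu(P_e)\le\beta,\qquad\operatorname{avg}_e\mu(P'_e)\le2(K-1)\beta.$$

*Proof.* Put $\psi_{j,e}(x)=\operatorname{sgn}\big(S_j(\tau_ex)-S_j(x)\big)$ and $u_e(x)=\psi_{J(x),e}(x)$. We claim that
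$$u_e(x)+u_e(\tau_ex)\ge\mathbf 1_{P_e}(x)+\mathbf 1_{P_e}(\tau_ex).\tag{11}$$
If the two points have the same winner, both sides vanish. Otherwise, by Lemma 1(b), $u_e=1$ at one of them, which is therefore outside $P_e$. At the other point $u_e\ge-1$, and $u_e=0$ if that point is in $P_e$. This proves (11).

Integrating gives $\mu(P_e)\le\mathbb Eu_e$. Each $\psi_j=\operatorname{avg}_e\psi_{j,e}$ is a pair average. It has mean zero, since $\psi_{j,e}$ is odd under $\tau_e$. By (10),
$$\operatorname{avg}_e\mu(P_e)\le\mathbb E\max_j\psi_j\le\beta.$$

For the second bound, integrate $\operatorname{sgn}(H_s(\tau_ex)-H_s(x))$ over $\{H_s\le\ell_s\}$. The part where also $H_s(\tau_ex)\le\ell_s$ cancels, and what remains is $\mu\{H_s(x)\le\ell_s<H_s(\tau_ex)\}$. By (10), its average over $e$ is at most $\beta$. Now sum over the two directions of crossing and over $s<K$. ◊

Call a node $j\ge1$ *near* level $t$ if $|w_j-w^{(t)}|\le\eta m$. All other nodes, including node $0$, are *far* from level $t$.

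**Lemma 6:** Suppose that $\eta m\ge60$ and that all outputs lie in $[-1,1]$. Then for each $t$,
$$\Big|\int_{\Gamma_t\cap\{J\text{ is far from }t\}}\chi_t\,g\Big|\le CK^5\beta.$$

*Proof.* Let $j\ge1$ be far from $t$. If both windows contain an endpoint of $j$ in a coordinate $i<m$, that coordinate contributes at most $4\delta=\eta/2$ to $|w_j-w^{(t)}|$. Every other coordinate contributes at most $2$. So in more than $\eta m/4-1\ge\eta m/5$ of the coordinates $i<m$, one of the windows contains no endpoint.

There are two windows and three slopes. We can therefore assign to $j$ a window and a set $A_j$ of at least $\eta m/30\ge2$ coordinates whose summands in $S_j$ all have the same constant slope on that window. Assign to node $0$ either window and all $i<m$. For the exchanges of the assigned window,
$$S_j\circ\tau_e=S_j\quad\text{whenever }e\subseteq A_j.\tag{12}$$

Fix one window, and let $\mathcal J$ be the set of far nodes assigned to it. For $j\in\mathcal J$, define the pair average
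$$\phi_j=\operatorname{avg}_e\mathbf 1_{\{e\subseteq A_j\}}\mathbf 1_{Z_e}.$$
Its mean $\pi_j$ is at least $\pi_*=\delta^2\eta^2/900$. Put $\lambda_j=y_j/\pi_j$, so that $|\lambda_j|\le1/\pi_*$, and let $X=\Gamma_t\cap\{J\in\mathcal J\}$. On $X$ we have $g=\lambda_J\pi_J$, so (10) gives
$$\Big|\int_X\chi_tg-\int_X\chi_t\lambda_J\phi_J\Big|\le\beta/\pi_*.$$
The second integral equals $\operatorname{avg}_e\int_{X_e}\chi_t\lambda_J$, where $X_e=\{x\in X\cap Z_e:e\subseteq A_{J(x)}\}$.

Consider the points of $X_e$ at which $\tau_e$ changes neither the winner nor the region. They form a $\tau_e$-invariant set on which the integrand is odd, so they contribute zero. By (12), the rest of $X_e$ lies in $P_e\cup P'_e$. Lemma 5 now gives $|\int_X\chi_tg|\le2K\beta/\pi_*$. Add the bounds for the two windows, and use $1/\pi_*\le CK^4$. ◊

**Theorem 2:** There is an absolute constant $C$ such that, for all $K\ge2$, $m\ge3$, $1\le k\le K$ and $N\ge2$, the function (9) satisfies
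$$E_k(F,2km)\le1-\frac kK+4Ke^{-m/(CK^2)},\qquad E_k(F,N)\ge1-\frac kK-CK^6\sqrt{\frac{\ln N}m}.$$

*Proof.* For the upper bound, fix any $\alpha>0$ and let $y_0=0$. For each $t\le k$, use a cluster of $2m-1$ nodes with vigilance $1-\ell_t/m$. Its nodes are indexed by the integers $|\zeta|<m$. Node $\zeta$ has output $(-1)^\zeta$, and its box is $Q_t$ translated by $\theta(2\zeta,\dots,2\zeta,m^2-\zeta^2)$.

Let $Z=\#\{i<m:x_i>b_t\}-\#\{i<m:x_i<a_t\}$. For almost every $x$ and all sufficiently small $\theta>0$, the spread of node $\zeta$ is
$$H_t(x)-\theta\big(m^2+Z^2-(Z-\zeta)^2\big).$$
All the weight vectors have the same norm, so the eligible node of least spread wins. Within cluster $t$ this is the node $\zeta=Z$, whose output is $\chi_t(x)$.

On $Y$ we have $H_1<\dots<H_K$ by (7), so for small $\theta$ the first eligible cluster wins. As $\theta\to0$, the output therefore tends almost everywhere to $F$ on $Y\cap(\Gamma_1\cup\dots\cup\Gamma_k)$, and to $0$ on $\Gamma_{k+1}\cup\dots\cup\Gamma_K$. The limiting error is at most $1-k/K+2\mu(Y^c)$, and (8) applies.

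For the lower bound, we may assume that $\eta m\ge60$, since otherwise the right side is negative for large $C$. Take a network with $N$ nodes and $k$ vigilance values. Clip its outputs to $[-1,1]$. This does not increase the error, and it makes $|F-g|=1-Fg$.

Call level $t$ *served* if a node near $t$ wins at some point of $Y$. Choose one such node for each served level. Let $j$ and $j'$ be the nodes chosen for $t<t'$, and let $j'$ win at $x\in Y$. Nearness gives $|S_j-H_t|\le\eta m$ and $|S_{j'}-H_{t'}|\le\eta m$ everywhere. With (7), this yields
$$M_j(x)>M_{j'}(x)+2\eta m.$$
Nearness also gives $|w_j|\le|w_{j'}|+2\eta m$. Since $T_{j'}(x)<1$,
$$T_j(x)>\frac{M_{j'}(x)+2\eta m}{\alpha+|w_{j'}|+2\eta m}\ge T_{j'}(x).$$
So $j$ is not eligible at $x$, and $\rho_jm>M_j(x)>M_{j'}(x)\ge\rho_{j'}m$. The chosen nodes have distinct vigilance values, and at most $k$ levels are served.

If level $t$ is not served, every winner on $Y$ is far from $t$. Lemma 6 then gives
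$$\int_{\Gamma_t}(1-Fg)\ge\frac1K-CK^5\beta-\mu(\Gamma_t\setminus Y).$$
Sum this over $K-k$ unserved levels. Finally, $\beta\le C\sqrt{\ln N/m}$, and $\mu(Y^c)\le CK^2/\sqrt m$ by (8). ◊

For fixed $K$ and $k\le K$, it follows that $E_k(F,N)\to1-k/K$ whenever $m\to\infty$ with $2km\le N\le e^{o(m)}$. The number $K$ may also grow. With $K=\lfloor m^{1/20}\rfloor$, Boosted ART reaches error $o(1)$ using $2Km$ nodes. A Fuzzy ARTMAP network with $\exp(m^{1/3})$ nodes has error at least $1-o(1)$, asymptotically no better than the zero function.

For fixed $K$, the exponential scale is also sufficient. Take the grid of Lemma 2 with $L$ a multiple of $800K$, so that every $\chi_t$ is constant inside each cube. For $x$ and $x'$ as in that proof, $H_s(x)-H_s(x')$ has mean zero and variance at most $m/L^2$. Its absolute value exceeds $\sqrt{m/L}$ with probability at most $1/L$. By the central limit theorem, $H_s(x)$ lies within $\sqrt{m/L}$ of $\ell_s$ with probability at most $C/\sqrt L+o(1)$. Hence $E_1(F,L^m)\le CK/\sqrt L+o(1)$ as $m\to\infty$. With $k<K$ values, any fixed error in $(0,1-k/K)$ therefore takes $e^{\Theta(m)}$ nodes.

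## IV. Concluding Remarks

The hope expressed in [1], that Boosted ART could help with the curse of dimensionality, is borne out for explicit targets. A second vigilance value can replace a node count of $\epsilon^{-\Theta(m)}$ by $O(1/\epsilon)$. In high enough dimension, each further value can do so again for a new target. For the same targets, the grid of [1] cannot be improved within Fuzzy ART or Fuzzy ARTMAP beyond a factor in the exponent that depends only on $K$.

The advantage comes from the order of competition. A node with a high choice value must be switched off before a weaker node can win, and the threshold that switches it off would reject the weaker node as well.

Two questions remain. For $K=2$, Theorem 1 places the exponent of $1/\epsilon$ between about $m/18$ and $m$, and we have not determined it exactly. Also, our small networks use clusters of nearly equal templates that are set by hand, and we do not know whether a Boosted ARTMAP training rule can obtain similar savings.

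## References

[1] S. J. Verzi, G. L. Heileman, M. Georgiopoulos, and G. C. Anagnostopoulos, "Universal approximation with Fuzzy ART and Fuzzy ARTMAP," in *Proceedings of the International Joint Conference on Neural Networks*, 2003.

[2] G. A. Carpenter, S. Grossberg, and D. B. Rosen, "Fuzzy ART: Fast stable learning and categorization of analog patterns by an adaptive resonance system," *Neural Networks*, vol. 4, pp. 759–771, 1991.

[3] G. A. Carpenter, S. Grossberg, N. Markuzon, J. H. Reynolds, and D. B. Rosen, "Fuzzy ARTMAP: A neural network architecture for incremental supervised learning of analog multidimensional maps," *IEEE Transactions on Neural Networks*, vol. 3, pp. 698–713, 1992.

[4] S. J. Verzi, *Boosted ART and Boosted ARTMAP: Extensions of Fuzzy ART and Fuzzy ARTMAP*, Ph.D. thesis, University of New Mexico, 2002.

[5] S. J. Verzi, G. L. Heileman, and M. Georgiopoulos, "Boosted ARTMAP: Modifications to fuzzy ARTMAP motivated by boosting theory," *Neural Networks*, vol. 19, 2006.

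[6] E. Gómez-Sánchez, Y. A. Dimitriadis, J. M. Cano-Izquierdo, and J. López-Coronado, "μARTMAP: Use of mutual information for category reduction in Fuzzy ARTMAP," *IEEE Transactions on Neural Networks*, vol. 13, 2002.

[7] L. E. Brito da Silva, I. Elnabarawy, and D. C. Wunsch II, "A survey of adaptive resonance theory neural network models for engineering applications," arXiv:1905.11437, 2019.

[8] G. C. Anagnostopoulos and M. Georgiopoulos, "Category regions as new geometrical concepts in Fuzzy-ART and Fuzzy-ARTMAP," *Neural Networks*, vol. 15, 2002.

[9] O. Davydov, O. Kozynenko, and D. Skorokhodov, "Optimal approximation order of piecewise constants on convex partitions," arXiv:1904.09005, 2019.

[10] P. Hajnal, Z. Liu, and G. Turán, "Nearest neighbor representations of Boolean functions," arXiv:2004.01741, 2020.

[11] D. M. Kane, "The average sensitivity of an intersection of half spaces," arXiv:1309.2987, 2013.

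[12] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.
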